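# The Exact Limits of Separability in Multiagent Planning with Factored Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planning for large teams in decentralized partially observable Markov decision processes (Dec-POMDPs) often depends on writing a value function as a sum of terms that each involve few agents. Dibangoye, Amato, Buffet and Charpillet proved that the value of every joint policy has this form, as a function of the occupancy state, when the agents have independent dynamics. Their theorem does not cover coupled dynamics, and the additive form is lost when one maximizes over policies. In this paper, we treat both cases and determine the worst-case error exactly, for every influence network and every family of permitted groups of agents. For policy values, the error is half the reward-weighted probability that a random set of influencing agents leaves the family. For the optimal value function, it is the same quantity for the best partition of the agents, so overlapping groups bring no worst-case gain. We also show that, even with local spaces of bounded size, optimal values are approximately separable on a class of bounded-degree reward graphs if and only if the class is hyperfinite.

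**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems

**Keywords:** Factored Dec-POMDPs, ND-POMDPs, occupancy states, value decomposition, lower bounds

## 1. INTRODUCTION

Dec-POMDPs model teams whose members act on private observations in pursuit of a common reward. Solving them is NEXP-hard [3], and even storing a value function takes space exponential in the number of agents. Planners for large teams must therefore rely on structure.

A widely used kind of structure is additive separability, where the value is a sum of terms over small groups of agents, called factors. Koller and Parr [15] used such sums to approximate values in structured MDPs. Nair et al. [17] showed that they are exact for fixed policies in networked distributed POMDPs (ND-POMDPs), whose agents are coupled only through rewards. Later work allows coupled dynamics, either by enlarging the factors at every step [18] or by truncating them to neighborhoods [16, 21].

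Dibangoye et al. [10] brought separability to the continuous-state MDP formulation of Dec-POMDPs [9]. They proved that policy values in ND-POMDPs are additively weakly separable and linear (AWSL) in the occupancy state, and that marginals over factors form a sufficient statistic. They named general factored Dec-POMDPs as a direction for future work.

This paper extends their theorem to all factored Dec-POMDPs and shows that the extension is best possible. Given an influence network and a family $K$ of permitted factors, we define two explicit quantities $\Phi(K)\le\Psi(K)$. Our main contribution is that the following worst-case errors are exact.

| Task | Worst-case error | Theorems |
|---|---|---|
| Represent a policy's value by an AWSL function over $K$ | $\Phi(K)/2$ | 2, 5 |
| Choose a policy from the marginals over $K$ | $\Phi(K)$ | 4, 5 |
| Represent the optimal value by any sum over $K$ | $\Psi(K)/2$ | 6 |

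The results of [10] are a case in which $\Phi(K)=0$. We further give a necessary and sufficient condition for exact separability (Theorem 3), a lower bound with local spaces of bounded size (Theorem 7), and the sharp rate at which the error falls with the factor size (Theorem 8).

## 2. BACKGROUND

This section fixes notation and reviews what is known about separability.

### 2.1 Factored Dec-POMDPs and ND-POMDPs

A factored Dec-POMDP has agents $[1\colon N]$ and finite sets of states $S=S_0\times S_1\times\dots\times S_N$, joint actions $A=\prod_i A_i$ and joint observations $Z=\prod_i Z_i$. Its horizon is $T$ and its discount is $\gamma\in(0,1]$. Writing $x=(s,a)$ and $y=(s',z)$, the dynamics model is an arbitrary conditional distribution $p(y|x)$.

A *factor* is a nonempty set $w$ of agents. We write $s_w=(s_0,(s_i)_{i\in w})$, $a_w=(a_i)_{i\in w}$, $z_w=(z_i)_{i\in w}$, $x_w=(s_w,a_w)$ and $y_w=(s'_w,z_w)$. The reward is
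$$r(x)=\sum_u r_u(x_u),\qquad 0\le r_u\le c_u .$$
Nonnegativity can always be arranged by adding constants. We call the numbers $c_u$ the *weights*, and $U=\{u: c_u>0\}$ the set of reward factors.

In an ND-POMDP the initial distribution is a product and
$$p(y|x)=p_0(s_0'|s_0)\prod_i p_i(s_i',z_i|s_0,s_i,a_i).$$

### 2.2 Policies and Value Functions

A decision rule $d_i^t$ maps each step-$t$ action-observation history $\theta_i$ of agent $i$ to an action. A joint policy $\pi$ has one rule per agent and step, and $\pi_w$ is its restriction to $w$. For every state $s$ and step-$t$ joint history $\theta$, let $V_\pi^t(s,\theta)$ be the expectation of $\sum_{\tau=t}^{T-1}\gamma^{\tau-t}r(x^\tau)$ when $\pi$ is run from $(s,\theta)$.

An *occupancy state* $\eta$ is a distribution over pairs $(s,\theta)$, and $\eta_w$ is its marginal on $(s_w,\theta_w)$. At step $0$ it is a distribution over states, such as the point mass $\delta_s$. We set
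$$V_\pi^t(\eta)=\langle\eta,V_\pi^t\rangle,\qquad V_*^t(\eta)=\max_\pi V_\pi^t(\eta).$$
The *optimal value function* $V_*^t$ solves the optimality equations of the occupancy MDP [9]. Errors are measured by $\|V-g\|=\sup_\eta|V(\eta)-g(\eta)|$.

**DEFINITION 1.** *A **family** $K$ is a set of factors that contains all singletons and all nonempty subsets of its members. A function $g$ of occupancy states is:*

1. *$K$-**marginal** if $g(\eta)$ is determined by $(\eta_w)_{w\in K}$;*
2. *$K$-**additive** if $g(\eta)=\sum_{w\in K}g_w(\eta_w)$ for arbitrary functions $g_w$;*
3. *$K$-**AWSL** if, in addition, each $g_w$ is linear.*

Constants are $K$-AWSL because marginals sum to one. We denote by $K_k$ the family of all factors with at most $k$ agents.

### 2.3 Known Results and Their Limitations

**THEOREM 1** ([10], Theorems 2 and 3). *In an ND-POMDP with $U\subseteq K$, every $V_\pi^t$ is $K$-AWSL. The marginals on the reward factors form a sufficient statistic that can be updated recursively.*

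This theorem applies to a policy that is optimal for a given initial distribution. It does not make $V_*^t$ additive, since the maximizing policy changes with $\eta$.

For coupled dynamics, Oliehoek et al. [18] obtain an exact decomposition whose factors absorb every possible influence, however unlikely. Qu et al. [21] and Lin et al. [16] give upper bounds on the error of keeping one neighborhood per reward. The latter paper allows random links and is the closest to our Theorem 2. Other bounds use contraction of the system under a particular policy [7], which we do not assume. Chen and Peng [8] characterize and bound decomposition into single-agent terms for one policy in a fully observed model. Pfeffer [20] relates separability to the sufficiency of marginals in uncontrolled processes.

For optimal values, a standard approach partitions the team into subproblems [19, 24]. Wang et al. [24] show that their bound is tight for the method of deleting cross-team rewards. This leaves open whether other additive representations do better. Romero et al. [22] connect hyperfiniteness to a different approximation of constraint problems, which replaces the constraint structure itself. To our knowledge, no earlier result determines the best error over all additive representations for a given network and family.

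## 3. SEPARABILITY UNDER COUPLED DYNAMICS

In this section, we decompose policy values in arbitrary factored Dec-POMDPs, derive the associated statistic, and prove that both are optimal.

### 3.1 Scope Chains

We describe coupling by asking which agents must be consulted to simulate one step of a factor. The idea comes from the set-valued dual processes of Harris [11] and the mixture decompositions of Kalikow [13].

**DEFINITION 2.** *A **scope chain** is a stochastic matrix $\Lambda$, indexed by factors, with $\Lambda(v,w)=0$ unless $v\subseteq w$. It **governs** $p$ if there are conditional distributions $p_{v,w}$ such that, for every factor $v$,*
$$p(y_v|x)=\sum_w\Lambda(v,w)\,p_{v,w}(y_v|x_w).\tag{1}$$
*It is a **network chain** if $\Lambda(v,\cdot)$ is the law of $L(v)=\bigcup_{i\in v}L_i$ for some random tuple of factors $L=(L_1,\dots,L_N)$ with $i\in L_i$.*

The tuple $L$ is the influence network, and its entries may be correlated. The identity chain governs every ND-POMDP, and the chain with $L_i=[1\colon N]$ governs every model. The random transition links of [16] also define a network chain.

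A useful chain can be read off a dynamic Bayesian network. Suppose agent $i$ is influenced by a set $I_i$ of other agents, so that
$$p(y|x)=p_0(s_0'|s_0)\prod_i p_i(s_i',z_i|x_{\{i\}\cup I_i}).\tag{2}$$
Define the *coupling* of agent $i$ as
$$\lambda_i=1-\min_{s_0,s_i,a_i}\ \sum_{s_i',z_i}\ \min_{(s_j,a_j)_{j\in I_i}}p_i(s_i',z_i|x_{\{i\}\cup I_i}).$$
For any $\lambda\in[\max_i\lambda_i,1]$ we can write $p_i=(1-\lambda)p_i'+\lambda p_i''$, where $p_i'$ is proportional to the inner minimum and so ignores $I_i$. Expanding the product in (2) shows that $p$ is governed by a network chain in which agents *fire* independently with probability $\lambda$. Here $L_i=\{i\}\cup I_i$ if $i$ fires, and $L_i=\{i\}$ otherwise.

**DEFINITION 3.** *The **mass** of factor $w$ over $h$ steps and the **escape mass** of family $K$ are*
$$m_h(w)=\sum_{\tau=0}^{h-1}\gamma^\tau\sum_u c_u\,\Lambda^\tau(u,w),\qquad \Phi_h(K)=\sum_{w\notin K}m_h(w).$$
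*For a partition $B$ of the agents, let $\bar B$ be the family of nonempty subsets of its blocks. The **partition mass** of $K$ is*
$$\Psi_h(K)=\min\{\Phi_h(\bar B): B\text{ is a partition with all blocks in }K\}.$$

We write $H=\sum_{\tau<T}\gamma^\tau$. No policy can earn more than $M=H\sum_u c_u=\sum_w m_T(w)$.

### 3.2 Separable Value Functions

Fix a joint policy, and let $r_w^t(s_w,\theta_w)=r_w(s_w,d_w^t(\theta_w))$. For $v\subseteq w$, let $P_{v,w}^t$ be the following Markov kernel. From $(s_w,\theta_w)$, it sets $a_w=d_w^t(\theta_w)$, draws $y_v$ from $p_{v,w}(\cdot|x_w)$, and returns $(s_v',(\theta_v,a_v,z_v))$.

**THEOREM 2.** *Let $\Lambda$ govern $p$. For every joint policy $\pi$ and step $t$, there are vectors $\alpha_w^t$, each depending on $\pi$ only through $\pi_w$, such that*
$$V_\pi^t(\eta)=\sum_w\langle\eta_w,\alpha_w^t\rangle,\qquad 0\le\alpha_w^t\le m_{T-t}(w).$$
*Hence, for every family $K$, the $K$-AWSL function $V_{\pi,K}^t(\eta)=\sum_{w\in K}\langle\eta_w,\alpha_w^t\rangle$ satisfies*
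$$0\le V_\pi^t-V_{\pi,K}^t\le\Phi_{T-t}(K).\tag{3}$$

PROOF. Set $\alpha_w^T=0$ and
$$\alpha_w^t=r_w^t+\gamma\sum_{v\subseteq w}\Lambda(v,w)\,P_{v,w}^t\,\alpha_v^{t+1}.\tag{4}$$
We argue by backward induction. The right side of (4) involves only $\pi_w$. The bounds on $\alpha_w^t$ follow from the identity $m_{h+1}(w)=c_w+\gamma\sum_v m_h(v)\Lambda(v,w)$.

Now fix $(s,\theta)$ and let $a=d^t(\theta)$. Summing (4) over $w$ and applying (1) gives
$$\sum_w\alpha_w^t(s_w,\theta_w)=r(x)+\gamma\sum_v\sum_{y_v}p(y_v|x)\,\alpha_v^{t+1}(s_v',(\theta_v,a_v,z_v)).$$
By the induction hypothesis, the right side equals
$$r(x)+\gamma\sum_y p(y|x)\,V_\pi^{t+1}(s',(\theta,a,z))=V_\pi^t(s,\theta).$$
Averaging over $\eta$ proves the expansion. Dropping the factors outside $K$ proves (3). □

Adding a constant to $V_{\pi,K}^t$ gives a $K$-AWSL function with error at most $\Phi_{T-t}(K)/2$. The identity chain recovers the first part of Theorem 1, and a deterministic network yields growing factors as in [18]. For one reward and one neighborhood, the escape mass is a discounted exit-time bound of the kind proved in [16]. In general, the theorem spreads each reward over many overlapping factors. Section 5 measures what this gains.

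We next identify the hypothesis that Theorem 1 actually needs.

**THEOREM 3.** *Fix $p$ and $K$, and assume $T\ge3$ and $|A_i|\ge2$ for all $i$. The following are equivalent.*

*(a) For all rewards with $U\subseteq K$, every $V_\pi^t$ is $K$-AWSL.*

*(b) For every maximal $u\in K$, the marginal $p(y_u|x)$ depends on $x$ only through $x_u$.*

PROOF. Assume (b), and assign each reward term to a maximal factor containing it. Put $\Lambda(u,u)=1$ for maximal $u$, and $\Lambda(v,[1\colon N])=1$ for all other $v$. This chain governs $p$ and has zero escape mass, so Theorem 2 gives (a).

Assume (a). Fix a maximal $u$, an agent $j\notin u$, an outcome $\hat y_u=(\hat s_u,\hat z_u)$ and an action $\hat a_u$. Let $x^0,x^1$ be state-action pairs that differ only in $(s_j,a_j)$. Take as reward the indicator of $(s_u,a_u)=(\hat s_u,\hat a_u)$, and let $t=T-2\ge1$. Choose two distinct step-$t$ histories $\theta_i^0,\theta_i^1$ for each $i\in u\cup\{j\}$, and one history for every other agent.

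At step $t$, let agent $j$ play its action in $x^0$ after $\theta_j^0$ and its action in $x^1$ after $\theta_j^1$. All other agents play their actions in $x^0$. At step $t+1$, let agent $i\in u$ play $\hat a_i$ exactly when its history extends $\theta_i^1$ and ends with $\hat z_i$.

For $b\in\{0,1\}^{u\cup\{j\}}$, the step-$t$ value at the state of $x^{b_j}$ and the histories $\theta_i^{b_i}$ is
$$f(b)=r(x^0)+\gamma\,p(\hat y_u|x^{b_j})\prod_{i\in u}b_i .$$
No member of $K$ contains $u\cup\{j\}$. By (a), $f$ is therefore a sum of functions that each ignore some coordinate, so its alternating sum over the cube is zero. This says that $p(\hat y_u|x^0)=p(\hat y_u|x^1)$. Changing the agents outside $u$ one at a time gives (b). □

Condition (b) is a no-signalling condition. It is strictly weaker than the product form of ND-POMDPs, since it allows correlated noise. Unlike the characterization in [8], it covers overlapping factors and history-dependent policies.

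### 3.3 Separable Sufficient Statistics

Under coupled dynamics, the marginals on $K$ need not determine their successors. We replace them by sub-probability vectors that obey a closed recursion. For $v\in K$, define
$$\zeta_v^0=\eta_v^0,\qquad \zeta_v^{t+1}=\sum_{w\in K}\Lambda(v,w)\,\zeta_w^tP_{v,w}^t .\tag{5}$$
The update uses only $\zeta^t$ and the decision rule $d^t$. It thus defines a deterministic continuous-state MDP, to which we give the reward $R^t=\sum_{u\in K}\langle\zeta_u^t,r_u^t\rangle$.

**THEOREM 4.** *The return of $\pi$ in this MDP is $V_{\pi,K}^0(\eta^0)$. Every optimal policy $\hat\pi$ of this MDP satisfies $V_{\hat\pi}^0(\eta^0)\ge V_*^0(\eta^0)-\Phi_T(K)$.*

PROOF. Let $J^t=\sum_{w\in K}\langle\zeta_w^t,\alpha_w^t\rangle$. Every factor $v\subseteq w\in K$ lies in $K$, so (4) and (5) give $J^t=R^t+\gamma J^{t+1}$. Since $J^T=0$, the return is $J^0=V_{\pi,K}^0(\eta^0)$.

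If $\pi^*$ is optimal in the original model, then at $\eta^0$ inequality (3) gives
$$V_{\hat\pi}^0\ge V_{\hat\pi,K}^0\ge V_{\pi^*,K}^0\ge V_*^0-\Phi_T(K).\qquad\square$$

For the identity chain, (5) is the marginal update of [10].

### 3.4 Matching Lower Bounds

Our lower bounds use two distributions that no factor in $K$ can tell apart. This method is standard in the study of polynomial approximation and secret sharing [4].

**LEMMA 1.** *Let state distributions $\mu_0,\mu_1$ have the same marginals on every $w\in K$, and let $V$ be a function of step-$0$ occupancy states.*

*(a) If $g$ is $K$-marginal, then $\|V-g\|\ge\frac12|V(\mu_0)-V(\mu_1)|$.*

*(b) If $g$ is $K$-additive, then $\max_s|V(\delta_s)-g(\delta_s)|\ge\frac12|\mathbb E_{\mu_0}V(\delta_s)-\mathbb E_{\mu_1}V(\delta_s)|$.*

PROOF. In (a), $g(\mu_0)=g(\mu_1)$. In (b), $g(\delta_s)$ is a sum of functions of $s_w$ with $w\in K$, so it has the same mean under both distributions. The triangle inequality gives both claims. □

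We obtain such distributions from a classical secret-sharing scheme [2, 12]. Fix $q\ge2$. A *share* of agent $i$ is a tuple $\sigma_i=(\sigma_{i,f})$ of elements of $\mathbb Z_q$, indexed by the factors $f\notin K$ that contain $i$. For $b\in\mathbb Z_q$, let
$$\Sigma_b=\Big\{(\sigma_1,\dots,\sigma_N):\ \sum_{i\in f}\sigma_{i,f}=b\ \text{ for every factor } f\notin K\Big\}.$$

**LEMMA 2.** *(a) If $\sigma$ is uniform on $\Sigma_b$ and $w\in K$, then the law of $(\sigma_i)_{i\in w}$ does not depend on $b$.*

*(b) If $\sigma\in\Sigma_b$ and $\sigma'\in\Sigma_{b'}$ agree on a factor $w\notin K$, then $b=b'$.*

PROOF. The tuples $(\sigma_{i,f})_{i\in f}$ are independent across $f$. A factor $w\in K$ omits a member of each $f\notin K$, so its shares are uniform. For (b), take $f=w$. □

In the next two constructions, $S_0$ and all $Z_i$ are singletons. At each step $t$, the model draws an independent copy $L^t$ of $L$ and computes $s_i'$ from the states and actions of the agents in $L_i^t$. Conditioning on $L^t(v)$ shows that $\Lambda$ governs any such model. The agents whose step-$0$ data can reach $u$ by step $\tau$ form the set
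$$C_u^\tau=L^0(L^1(\cdots L^{\tau-1}(u)\cdots)),$$
whose law is $\Lambda^\tau(u,\cdot)$.

**THEOREM 5.** *Fix any network chain $\Lambda$, weights, family $K$, horizon, discount and $q\ge2$. There is a model governed by $\Lambda$, with these weights, in which:*

*(a) some joint policy $\pi$ has $\|V_\pi^0-g\|\ge\Phi_T(K)/2$ for every $K$-marginal $g$;*

*(b) every rule, possibly randomized, that selects a joint policy from $(\eta_w^0)_{w\in K}$ has expected loss at least $(1-1/q)\Phi_T(K)$ against $V_*^0(\eta^0)$ for some $\eta^0$.*

PROOF. A *record* is a pair consisting of an agent and a share of that agent. A local state is a set of records, updated by $s_i'=\bigcup_{j\in L_i}s_j$. An action is a guess in $\mathbb Z_q$. If the least agent of $u$ guesses $b'$, then $r_u$ equals $c_u$ when some element of $\Sigma_{b'}$ matches every record in $\bigcup_{i\in u}s_i$. Otherwise it equals $0$.

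Let $\mu_b$ draw $\sigma$ uniformly from $\Sigma_b$ and set $s_i=\{(i,\sigma_i)\}$. By Lemma 2(a), all $\mu_b$ have the same marginals on $K$. At step $\tau$, factor $u$ holds exactly the records of $C_u^\tau$. Starting from $\mu_b$, the guess $b$ is always rewarded, so $V_*^0(\mu_b)=M$. By Lemma 2(b), any other guess earns nothing for $u$ when $C_u^\tau\notin K$.

For (a), let $\pi$ always guess $0$. Then $V_\pi^0(\mu_0)=M$ and $V_\pi^0(\mu_1)\le M-\Phi_T(K)$, and Lemma 1(a) applies.

For (b), the rule returns the same distribution over policies for every $\mu_b$. Without observations, a policy is a fixed sequence of guesses, each of which is wrong for $q-1$ values of $b$. The loss averaged over $b$ is therefore at least $(1-1/q)\Phi_T(K)$. □

Since $q$ is arbitrary, the bounds of Theorems 2 and 4 cannot be lowered for any network or family. Part (a) also shows that nonlinear functions of the marginals have no worst-case advantage over AWSL functions.

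## 4. SEPARABILITY OF OPTIMAL VALUE FUNCTIONS

This section turns to $V_*^t$, the function that upper bounds in heuristic search must approximate. By (3), it is within $\Phi_{T-t}(K)/2$ of a $K$-marginal function. We now ask how close it is to a sum.

### 4.1 Partitions Are Optimal

**THEOREM 6.** *(a) If $\Lambda$ governs $p$, then for every $K$ and $t$ there is a $K$-additive $g$ with $\|V_*^t-g\|\le\Psi_{T-t}(K)/2$. Its terms are piecewise linear and convex, and have disjoint factors.*

*(b) Fix any network chain $\Lambda$, weights, family $K$, horizon and discount. There is a model governed by $\Lambda$, with these weights, in which every $K$-additive $g$ satisfies*
$$\max_s|V_*^0(\delta_s)-g(\delta_s)|\ge\Psi_T(K)/2 .$$
*If $\Lambda$ is the identity, this model is an ND-POMDP.*

PROOF. (a) Let the partition $B$ attain $\Psi_{T-t}(K)$. We have
$$V_{\pi,\bar B}^t(\eta)=\sum_{v\in B}\sum_{w\subseteq v}\langle\eta_w,\alpha_w^t\rangle .$$
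By Theorem 2, the inner sum depends only on $\eta_v$ and $\pi_v$. Let $g_v(\eta_v)$ be its maximum over $\pi_v$. The blocks are disjoint, so $\max_\pi V_{\pi,\bar B}^t=\sum_{v\in B}g_v$. Maximizing in (3) gives $0\le V_*^t-\sum_v g_v\le\Psi_{T-t}(K)$. It remains to add the constant $\Psi_{T-t}(K)/2$.

(b) Take $q=2$, and let every agent have the action set $\Sigma_0$. An action thus proposes shares for the whole team. A local state is a pair $(\sigma_i,R_i)$, where $\sigma_i$ is a share and $R_i\subseteq\Sigma_0\cup\{\bot\}$.

The *claim* of agent $i$ is its action if that action gives it the share $\sigma_i$, and is $\bot$ otherwise. Let $R_i^+$ be $R_i$ with the current claim added. Shares never change, and $R_i'=\bigcup_{j\in L_i}R_j^+$. The reward $r_u$ is $c_u$ if $\bigcup_{i\in u}R_i^+$ consists of a single element of $\Sigma_0$, and is $0$ otherwise.

Let $\mu_b$ draw $\sigma$ uniformly from $\Sigma_b$ and set all $R_i=\emptyset$. By Lemma 2(a), $\mu_0$ and $\mu_1$ have the same marginals on $K$. If $\sigma\in\Sigma_0$, the policy in which everyone always plays $\sigma$ earns $M$. Hence $V_*^0(\delta_s)=M$ on the support of $\mu_0$.

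Now let $\sigma\in\Sigma_1$ and fix any joint policy. Group together the agents that make the same step-$0$ claim in $\Sigma_0$, and leave each agent claiming $\bot$ alone. On each group of the first kind, an element of $\Sigma_0$ agrees with $\sigma$, so the group lies in $K$ by Lemma 2(b). We obtain a partition $B$ with blocks in $K$.

At step $\tau$, the set $\bigcup_{i\in u}R_i^+$ contains the step-$0$ claims of all agents in $C_u^\tau$. Reward $r_u$ is therefore paid only if $C_u^\tau\in\bar B$. The policy earns at most
$$M-\Phi_T(\bar B)\le M-\Psi_T(K).$$
This bounds $V_*^0(\delta_s)$ on the support of $\mu_1$, and Lemma 1(b) completes the proof. □

In the worst case, using all factors of $K$ with arbitrary terms is exactly as good as using one well-chosen partition. The lower bound needs only point masses, which are admissible initial distributions of an ND-POMDP. It also implies that every $K$-additive upper bound on $V_*^0$ in this model has a gap of at least $\Psi_T(K)$ somewhere.

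For ND-POMDPs the formula becomes $\Psi_T(K)=H\cdot\mathrm{cut}(K)$. Here $\mathrm{cut}(K)$ is the least total weight of reward factors split by a partition with blocks in $K$.

### 4.2 Local Spaces of Bounded Size

The local spaces above grow with the team. We now show that the obstacle remains when they do not. In this subsection, the reward factors are the edges of a graph $G=([1\colon N],E)$ with degrees at most $\Delta\ge1$, and each has weight $1$. We write $E(w)$ for the set of edges inside $w$.

**THEOREM 7.** *For every such graph, family $K$ and integer $n\ge1$, there is an ND-POMDP with $|S_0|=|Z_i|=1$ and $|S_i|,|A_i|\le2^{(n+3)\Delta}$ in which every $K$-additive $g$ satisfies*
$$\|V_*^0-g\|\ \ge\ \frac H4\Big(\mathrm{cut}(K)-\frac{9\Delta N}{n}\Big).$$

The rewards will encode linear equations that are solvable on every factor but far from solvable globally. Such systems appear in property testing [5], where one is free to choose the graph. Here the graph and family are prescribed, and a linear program decides how many unknowns each agent receives. Its analysis uses the rounding scheme of Kleinberg and Tardos [14].

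**LEMMA 3.** *There are numbers $\beta_i\in[0,\Delta]$ such that $\sum_{i\in w}\beta_i\ge|E(w)|$ for all $w\in K$, and $\sum_i\beta_i\le|E|-\mathrm{cut}(K)/2$.*

PROOF. Minimize $\sum_i\beta_i$ over $\beta\ge0$ subject to the constraints for $w\in K$. Since $|E(w)|\le|E(w\setminus\{i\})|+\Delta$, any $\beta_i>\Delta$ could be lowered to $\Delta$. An optimal solution thus lies in $[0,\Delta]^N$.

By duality, there are weights $\xi_w\ge0$ on $K$ with $\sum_{w\ni i}\xi_w\le1$ for each $i$ and
$$\sum_i\beta_i=\sum_{e\in E}\xi(e),\qquad\text{where }\xi(e)=\sum_{w\supseteq e}\xi_w\le 1.$$
Raise the weights of singletons until $\sum_{w\ni i}\xi_w=1$ for each $i$. This changes no $\xi(e)$.

Draw factors independently with probabilities proportional to $\xi_w$, and assign each agent to the first draw that contains it. This almost surely yields a partition with blocks in $K$. An edge $e$ is split only if the first draw meeting it contains just one endpoint. That has probability
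$$\frac{2-2\xi(e)}{2-\xi(e)}\le2(1-\xi(e)).$$
Summing over edges gives $\mathrm{cut}(K)\le2(|E|-\sum_i\beta_i)$. □

Let $n_i=\lceil n\beta_i\rceil+3\Delta\le(n+3)\Delta$ and $A_i=\mathbb F_2^{n_i}$. Binary $n\times n_i$ matrices $Q_{i,e}$, one for each edge $e$ and endpoint $i$, define a linear map
$$Q:A\to(\mathbb F_2^n)^E,\qquad (Qa)_e=\sum_{i\in e}Q_{i,e}a_i .$$
The kernel of its transpose is a Tanner code [23] on $G$.

**LEMMA 4.** *The matrices can be chosen so that, for every $w\in K$, the map $a\mapsto((Qa)_e)_{e\in E(w)}$ is surjective.*

PROOF. Choose all entries independently and uniformly. For each $v\in K$ that is connected in $G$, let $F_v$ be the event that some $\psi\in(\mathbb F_2^n)^{E(v)}$, whose support touches every agent of $v$, satisfies
$$\sum_{e\in E(v):\,i\in e}Q_{i,e}^\top\psi_e=0\quad\text{for all }i\in v.$$
If surjectivity fails for $w$, a nonzero vector supported in $E(w)$ annihilates the image of $Q$. Its restriction to a connected component of its support witnesses $F_v$ for some $v\subseteq w$. It is therefore enough to avoid all the events $F_v$.

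For a fixed $\psi$, the displayed sums are independent and uniform in the spaces $\mathbb F_2^{n_i}$. A union bound and Lemma 3 give
$$\Pr(F_v)\le2^{\,n|E(v)|-\sum_{i\in v}n_i}\le8^{-\Delta|v|}\le(6\Delta^2)^{-|v|}.$$

The event $F_v$ is mutually independent of all $F_{v'}$ with $v'\cap v=\emptyset$. By the Lovász local lemma [1, Lemma 5.1.1], all these events can be avoided if there are $\omega_v\in[0,1)$ with
$$\Pr(F_v)\le\omega_v\prod_{v'\cap v\ne\emptyset}(1-\omega_{v'})\quad\text{for all }v.\tag{6}$$

Take $\omega_v=(4\Delta^2)^{-|v|}$. A connected set of $j$ agents containing $i$ is the vertex set of a walk of length $2(j-1)$ from $i$, so there are at most $\Delta^{2j}$ such sets. Hence $\sum_{v'\ni i}\omega_{v'}\le1/3$, and so $\prod_{v'\ni i}(1-\omega_{v'})\ge2/3$. The right side of (6) is thus at least $(4\Delta^2)^{-|v|}(2/3)^{|v|}=(6\Delta^2)^{-|v|}$. □

PROOF OF THEOREM 7. The state of agent $i$ holds a vector $s_{i,e}\in\mathbb F_2^n$ for each incident edge, and never changes. Put $b(s)_e=\sum_{i\in e}s_{i,e}$. The reward $r_e$ is the indicator of $(Qa)_e=b(s)_e$.

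Let $\mathrm{dist}(b)$ be the least number of edges on which $b$ differs from an element of $\mathrm{Im}\,Q$. Then
$$V_*^0(\delta_s)=H\big(|E|-\mathrm{dist}(b(s))\big).$$
Let $b^*$ maximize $\mathrm{dist}$, with value $D$. Every vector in $(\mathbb F_2^n)^E$ is specified by a joint action, a set of at most $D$ edges, and its values on those edges. Therefore $n|E|\le\sum_i n_i+|E|+nD$. Using Lemma 3 and $|E|\le\Delta N/2$, we get
$$D\ \ge\ |E|-\sum_i\beta_i-\frac{(3\Delta+1)N+|E|}{n}\ \ge\ \frac{\mathrm{cut}(K)}2-\frac{9\Delta N}{2n}.$$

Define $\mu_0$ and $\mu_1$ by drawing $b$ uniformly from $\mathrm{Im}\,Q$ and from $b^*+\mathrm{Im}\,Q$, respectively. Then split each $b_e$ uniformly and independently into two vectors $s_{i,e}$ with sum $b_e$.

Fix $w\in K$. In both cases, Lemma 4 makes $(b_e)_{e\in E(w)}$ uniform. An edge with only one endpoint in $w$ contributes an independent uniform vector to $s_w$. So $s_w$ is uniform under both distributions. The optimal value is $H|E|$ on the support of $\mu_0$ and $H(|E|-D)$ on the support of $\mu_1$. By Lemma 1(b), the error is at least $HD/2$. □

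A class of graphs with degrees at most $\Delta$ is *hyperfinite* if, for every $\varepsilon>0$, there is a $k$ with $\mathrm{cut}(K_k)\le\varepsilon N$ throughout the class.

**COROLLARY 1.** *For a class of graphs with degrees at most $\Delta$, the following are equivalent.*

*(a) The class is hyperfinite.*

*(b) For every $\varepsilon>0$ and every bound on the sizes of $S_0,S_i,A_i,Z_i$, there is a $k$ such that every ND-POMDP on the class that obeys the bound has $V_*^0$ within $\varepsilon HN$ of a $K_k$-additive function.*

PROOF. Theorem 6(a) shows that (a) implies (b). Conversely, choose $n\ge9\Delta/\varepsilon$, and let $k$ be given by (b) for the bound $2^{(n+3)\Delta}$. Theorem 7 then yields $\mathrm{cut}(K_k)\le5\varepsilon N$ throughout the class. □

## 5. RATES AND COMPARISONS

We now evaluate the two formulas and compare the first with neighborhood truncation. Consider models of the form (2) with $|I_i|\le\Delta$, where $\Delta\ge2$, and with couplings at most $\lambda\in(0,1]$. Assume that reward factors have at most $\ell$ agents, and normalize $\sum_uc_u=1$. We use the firing chain of Section 3.1 and set $\rho=1+\lambda(\Delta-1)$.

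**THEOREM 8.** *(a) At most $2^k|U|$ factors of $K_k$ have positive mass, and*
$$\Phi_T(K_k)\le2^\ell\sum_{\tau<T}\gamma^\tau\exp\Big(-\frac{k}{4\Delta\rho^\tau}\Big).$$

*(b) Let $\gamma<1$. Over all such models, horizons and policies, the worst-case distance from $V_\pi^0$ to the $K_k$-AWSL functions is $\Theta(k^{-\nu})$, where*
$$\nu=\frac{\ln(1/\gamma)}{\ln\rho}.$$
*The implied constants depend only on $\Delta,\lambda,\gamma,\ell$.*

*(c) Suppose each reward is instead given a single factor of at most $k$ agents, chosen from the network alone. Then the worst-case error is at least $\frac12\gamma\lambda\,k^{-\nu'}$, where $\nu'=\ln(1/(\gamma\lambda))/\ln\Delta$.*

PROOF. (a) Run the chain $C^0=u,C^1,\dots$, and call an agent *used* once it has fired while in the set. A reachable set can be recovered by breadth-first search from $u$, reading one bit per member to say whether it is used. These bit strings are prefix-free, so at most $2^k$ reachable sets have size at most $k$.

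Let $X_\tau$ count the used agents after $\tau$ steps. Put $\Delta'=\Delta-1$ and $Y_\tau=|u|+\Delta'X_\tau$. Then $|C^\tau|\le|u|+\Delta X_\tau\le2Y_\tau$, and at most $Y_\tau$ members are unused. For $0\le\xi<1/\rho$,
$$\mathbb E\big[(1-\xi)^{-Y_{\tau+1}/\Delta'}\,\big|\,\text{past}\big]\le(1-\xi)^{-Y_\tau/\Delta'}\Big(1+\frac{\lambda\xi}{1-\xi}\Big)^{Y_\tau}\le(1-\rho\xi)^{-Y_\tau/\Delta'}.$$
The last step uses $(1+h)^{-\Delta'}\ge1-\Delta'h$ for $h\ge0$. Iterating from $\xi=\rho^{-\tau}/2$ gives $\mathbb E(1-\xi)^{-Y_\tau/\Delta'}\le2^\ell$. By Markov's inequality,
$$\Pr(|C^\tau|>k)\le2^\ell(1-\xi)^{k/(2\Delta')}\le2^\ell e^{-k/(4\Delta\rho^\tau)}.$$
Summing over $\tau$ and $u$ proves (a).

(b) Split the sum in (a) at $\tau_0=\lfloor\log_\rho k\rfloor$. It is at most
$$\gamma^{\tau_0}\Big(\frac1{1-\gamma}+\sum_{j\ge1}\gamma^{-j}e^{-\rho^j/(4\Delta)}\Big)=O(k^{-\nu}).$$
Theorem 2 then gives the upper bound.

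For the lower bound, place the agents on a complete $\Delta$-ary tree of depth $T$. Let $I_i$ be the children of $i$, and put a single reward on the root. For $\tau<T$, the process $Y_\tau$ counts the unused members exactly. It is a branching process in which each individual leaves $\Delta$ offspring with probability $\lambda$, and one otherwise. Its mean is $\rho^\tau$ and its variance is
$$\Delta'^2\lambda(1-\lambda)\,\rho^{\tau-1}\frac{\rho^\tau-1}{\rho-1}\le\Delta'\rho^{2\tau}.$$
The Paley–Zygmund inequality gives $\Pr(Y_\tau>\rho^\tau/2)\ge1/(4\Delta)$. With $\tau=\lceil\log_\rho2k\rceil$ and $T=\tau+1$, we obtain $\Phi_T(K_k)\ge\gamma(2k)^{-\nu}/(4\Delta)$. The model of Theorem 5 for this chain has the form (2) and couplings at most $\lambda$, which proves (b).

(c) Use the same tree with $T>j=\lfloor\log_\Delta k\rfloor+1$. Let $K$ consist of the singletons and the nonempty subsets of the chosen factor. Since $\Delta^j>k$, some agent at depth $j$ lies outside that factor. It belongs to $C^j$ with probability $\lambda^j$, and in that case $C^j\notin K$. Hence $\Phi_T(K)\ge(\gamma\lambda)^j\ge\gamma\lambda k^{-\nu'}$, and Theorem 5(a) applies. □

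Part (a) needs neither discounting nor mixing. It gives $\Phi_T(K_k)\le\varepsilon M$ as soon as $k\ge4\Delta e^{\lambda\Delta T}\ln(2^\ell/\varepsilon)$. When $\lambda T$ is bounded, factors of size $O(\log(1/\varepsilon))$ thus suffice for any number of agents.

Parts (b) and (c) separate our representation from the neighborhood truncations of [16, 21], however those are analyzed. As the coupling weakens, $\nu$ grows like $1/\lambda$, whereas $\nu'$ grows only like $\ln(1/\lambda)$. For example, $\gamma=0.9$, $\Delta=3$ and $\lambda=10^{-3}$ give $\nu\approx52.7$ and $\nu'\approx6.4$. This comparison is asymptotic in the factor size, and our representation uses more factors.

Optimal values behave very differently, as Table 1 shows. In each row, factors of two agents already represent every policy value exactly.

| Reward graph | Worst-case error for $V_*^0$ over $K_k$ |
|---|---|
| Path | $\frac H2(\lceil N/k\rceil-1)$ |
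| Square grid, $k\le N/2$ | $\Theta(HN/\sqrt k)$ |
| Edge expansion $\chi$, $k\le N/2$ | at least $\chi HN/4$ |
| Complete graph, $k$ dividing $N$ | $HN(N-k)/4$ |

**Table 1: The value $H\cdot\mathrm{cut}(K_k)/2$ of Theorem 6 for ND-POMDPs with unit edge weights.**

The first and last rows follow by counting edges. For the grid, tiling by squares gives the upper bound. The lower bound holds because any $j\le N/2$ vertices have at least $\sqrt j$ outgoing edges [6]. Edge expansion $\chi$ means that they have at least $\chi j$ outgoing edges, which gives the third row. On expanders, then, even factors containing half the team leave a constant error per agent and step.

## 6. CONCLUSION

We have extended the separability theorem of Dibangoye et al. from ND-POMDPs to all factored Dec-POMDPs. For every influence network and family of factors, the escape mass gives the exact worst-case error of both separable policy evaluation and planning from marginals. The partition mass plays the same role for additive representations of the optimal value function. Overlapping factors can greatly improve the first kind of representation, while they cannot improve the worst case of the second.

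These results concern representation and do not bound the time needed to plan. The exact lower bounds range over all finite local spaces, and a particular model may be far more separable than its network suggests. Two questions remain open: whether the factor of two lost in Theorem 7 is necessary, and whether the exponent in Theorem 8(b) remains sharp for local spaces of fixed size.
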